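# The Transfer Decision Can Reverse Logarithmically Often, and No More

Claude

*Autonomous unpublished manuscript*

## Abstract

Hedges (2025) showed that in L2-SP ridge regression with isotropic data, the target sample size has no bearing on whether transfer beats training from scratch. We determine how far this extends to target covariances of condition number $\kappa$. In the proportional limit, we count how often the better method can change as data are added, with each win having relative margin $\epsilon$. As $\kappa\to\infty$, the maximum is $(1+o(1))\log\kappa/h$, where $h$ solves

$$\epsilon=\frac{\prod_{d\ge1}\tanh^4(dh/2)}{\sum_{d\in\mathbb Z}\operatorname{sech}^2(dh/2)}.$$

For every $\kappa$ and $k$, we also find the largest margin compatible with $k$ reversals, up to an absolute constant. The upper bounds cover any two pretrained models, even when each receives its own optimal target penalty. The matching examples compare scratch with a source-optimal ridge model. In finite samples, for almost every target covariance, the choice between over- and under-regularizing the source can follow any pattern across sample sizes, at any task alignment.

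## 1 Introduction

### 1.1 Background and Motivation

A pilot experiment on a small target dataset is a cheap way to choose a pretrained model, provided its verdict survives the arrival of more data. We ask how many times that verdict can change.

Our model is L2-SP (Li et al., 2018), which penalizes the distance to the pretrained weights. For isotropic data, Hedges (2025) shows that the verdict never changes. That paper also finds that the transfer-optimal source penalty is independent of the target sample size, and that an alignment parameter $\rho$ decides whether it exceeds the source-optimal penalty.

Anisotropy matters because each sample size emphasizes a different part of the spectrum. A pretrained model can be accurate in one band and misleading in the next. The emphasis is blurred, however, so bands that are too close cancel. The problem is to find the exact resolution.

Dar et al. (2024) compare L2-SP with ordinary ridge, and Yang et al. (2025) locate transitions between positive and negative transfer under hard parameter sharing. Shabanzadeh et al. (2026) give a deterministic equivalent for L2-SP with general covariances and derive scaling laws. Chen et al. (2021) prescribe the ascents and descents of a single risk curve as features are added, and Theorem 3.1 is in that spirit. That learning curves can cross is well known (Viering and Loog, 2023). We know of no earlier work relating the number of crossings to their size and the condition number.

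### 1.2 Setup and Overview of Results

Theorem 3.1 shows that both independence statements fail for almost every covariance. Its examples may involve tiny relative differences, so the main results are quantitative. Theorem 3.4 gives the best margin for all $k$ and $\kappa$ up to a constant, and Theorem 3.5 gives its exact limit for large $\kappa$. Corollary 3.6 realizes every pattern of verdicts at that margin, and Corollary 3.7 describes what remains of the isotropic conclusion.

Several ingredients are borrowed. We use the standard ridge risk formula, the determinant identities of Cauchy and Borchardt, and the singular value bounds of Beckermann and Townsend (2017). Counting sign changes without a margin is classical total positivity (Karlin, 1968). Our use of $|A^{-1}|A$ follows Bauer (1963), and comparison with equal spacing by Jensen's inequality is familiar from one-dimensional crystallization (Ventevogel, 1978). The main new step is the determinant inequality in Lemma 3.3. The upper bound it yields meets our construction exactly, by Jacobi's four-square identity.

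Section 2 fixes the model, Section 3 states the results, Section 4 gives an example, and Section 5 concludes. Proofs are in the Appendix.

## 2 Preliminaries

For $i=0,1$, the matrix $X_i$ has $n_i$ independent $N(0,\Sigma_i)$ rows in $\mathbb R^p$. The labels are $y_i=X_iw_i+\xi_i$ with independent noise $\xi_i\sim N(0,\sigma_i^2I)$, and the two datasets are independent. The alignment is $\rho=\langle w_0,w_1\rangle/\|w_0\|^2$, and $\hat\beta_0(\lambda_0)$ is the source ridge estimator.

An *anchor* is any square-integrable random vector $b$ independent of the target data. Fine-tuning from $b$ gives

$$\hat\beta=(X_1^\top X_1+\lambda_1I)^{-1}(X_1^\top y_1+\lambda_1b),$$

with risk $\mathbb E\|\hat\beta-w_1\|_{\Sigma_1}^2$. We write $R^S$ for the risk when $b=0$ and $R^{TL}$ for the risk when $b=\hat\beta_0$. If $(s_j,e_j)$ are the eigenpairs of $\Sigma_1$, the *error measure* of $b$ is

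$$\mu_b=\sum_j\mathbb E\langle b-w_1,e_j\rangle^2\,\delta_{s_j}.$$

Put $T=\lambda_1(X_1^\top X_1+\lambda_1I)^{-1}$ and $\Gamma_{n_1}=\mathbb E[T\Sigma_1T]$. The risk is

$$\mathbb E\|b-w_1\|_{\Gamma_{n_1}}^2+(\text{a noise term independent of }b).\tag{1}$$

By Gaussian invariance, $\Gamma_{n_1}$ commutes with every orthogonal matrix that commutes with $\Sigma_1$. It is therefore a function of $\Sigma_1$, and the risk depends on $b$ only through $\mu_b$. When $\Sigma_1=I$ it is scalar, which recovers the isotropic independence.

**The proportional limit.** An *instance* is a sequence of problems with $p\to\infty$, fixed $\sigma_1$, two anchors, and the spectrum of $\Sigma_1$ in $[1,\kappa]$, where $\kappa>1$. The spectral distribution must converge weakly to some $H$, and the error measures to finite nonzero measures $\mu,\nu$. Define

$$S_\mu(t)=\int\frac{s\,d\mu(s)}{(s+t)^2},\qquad \mathrm{df}_m(t)=\int\Big(\frac{s}{s+t}\Big)^m dH(s).$$

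**Fact 2.1** (Bach, 2024, Proposition 3; see also Hastie et al., 2022). *If $n_1/p\to\alpha>0$ and $\lambda_1/n_1=\tau>0$, the risk of an anchor with limiting error measure $\mu$ converges to*

$$R_\mu=\frac{\alpha t^2S_\mu(t)+\sigma_1^2\,\mathrm{df}_2(t)}{\alpha-\mathrm{df}_2(t)},\qquad\text{where}\quad \frac\tau t+\frac{\mathrm{df}_1(t)}\alpha=1.\tag{2}$$

The cited result concerns a deterministic vector and holds almost surely. Formula (1) and bounded convergence give this version. We call $t>0$ the *effective penalty*. For $\alpha<1$ we also allow the ridgeless value $\tau=0$. The asymptotic formulas in Hedges (2025) omit the second-order correction that produces the denominator in (2), and we do not use them.

We allow two ways of choosing $\tau$.

- **Shared schedule.** Both anchors use the same nonincreasing function $\tau(\alpha)$. This includes a fixed $\lambda_1/p$, a fixed $\tau$, and ridgeless fitting.
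- **Optimal tuning.** At each $\alpha$, each anchor receives the infimum of (2) over $\tau$.

**Definition 2.2.** An instance has *$k$ reversals with margin $\epsilon\ge0$* if, possibly after exchanging the anchors, there are $\alpha_1<\dots<\alpha_{k+1}$ with

$$(-1)^i(R_\mu-R_\nu)(\alpha_i)>\epsilon\,(R_\mu+R_\nu)(\alpha_i)\quad\text{for all }i.$$

Each win is then by a factor exceeding $(1+\epsilon)/(1-\epsilon)$. Let $\varepsilon_k(\kappa)$ be the supremum of such margins over all instances and both kinds of tuning. Let $\mathcal N(\kappa,\epsilon)$ be the largest possible number of reversals with margin $\epsilon$.

## 3 Mathematical Results

### 3.1 Finite Sample Reversals

**Theorem 3.1.** *Fix $\lambda_1>0$ and an isotropic source with $w_0\ne0$, $\sigma_0>0$ and $1\le n_0\le p-2$. For Lebesgue-almost every $\Sigma_1\succ0$, the following hold for every $\rho$ and every list of $p-1$ distinct target sample sizes.*

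*(a) For any finite $\lambda_0$, the benefit $R^S-R^{TL}$ can be given arbitrary values on the list by choosing $w_1$ with alignment $\rho$.*

*(b) Fix $\bar\lambda\in(0,\infty)$, for example the source-optimal penalty, and any subset of the list. For some $w_1$ with alignment $\rho$, every transfer-optimal $\lambda_0\in[0,\infty]$ is below $\bar\lambda$ on that subset and above $\bar\lambda$ on its complement.*

The covariance may be arbitrarily close to $I$. The cost is that $\|w_1\|$ may be large, which leads us to relative margins.

### 3.2 Deterministic Equivalents and Sharp Asymptotics

We first reduce the problem to the functions $S_\mu$ and $S_\nu$.

**Lemma 3.2.** *(a) Under either kind of tuning, suppose the risks differ at each of $\alpha_1<\dots<\alpha_N$. The winners' effective penalties satisfy $\infty>t_1\ge\dots\ge t_N>0$, and*

$$\frac{S_{\rm loser}(t_i)}{S_{\rm winner}(t_i)}\ge\frac{R_{\rm loser}(\alpha_i)}{R_{\rm winner}(\alpha_i)}.$$

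*(b) Let $\mu,\nu$ be nonzero measures on $\{s_1,\dots,s_N\}\subset[1,\kappa]$, and set $\Sigma_1=\operatorname{diag}(s_1,\dots,s_N,1,\dots,1)$. There are instances in which $R^S/R^{TL}$ at $\alpha=1/(1+t)$ approximates $S_\mu(t)/S_\nu(t)$ arbitrarily well, uniformly in $t>0$. In them, $0<\rho<1$, the source is isotropic and trained source-optimally, and ridgeless fine-tuning is optimal for both anchors.*

Say that $\mu,\nu$ *alternate with margin $\epsilon$* at $0<t_1<\dots<t_N$ if

$$(-1)^i(S_\mu-S_\nu)(t_i)>\epsilon(S_\mu+S_\nu)(t_i)\quad\text{for all }i.$$

Absolute values of vectors and matrices are taken entrywise.

**Lemma 3.3.** *Under this condition, there are $s_1<\dots<s_N$ in the support of $\mu+\nu$ and a vector $c$ with $(-1)^jc_j>0$ having the following properties. With $C_{ij}=1/(t_i+s_j)$, $A_{ij}=C_{ij}^2$ and $f=A|c|$,*

$$(-1)^i(Ac)_i>\epsilon f_i\quad\text{for all }i,\tag{3}$$

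$$\epsilon^N\le(\det C)^2\prod_{i=1}^N\frac{|c_i|}{f_i}.\tag{4}$$

Inequality (3) says that the atomic measures with masses $c_j^\pm/s_j$ also alternate. Together, the lemmas show that **$\varepsilon_k(\kappa)$ is the supremum of the margins with which two measures on $[1,\kappa]$ alternate at $k+1$ points.**

Let $\mathsf K(r)=\int_0^{\pi/2}(1-r^2\sin^2\theta)^{-1/2}d\theta$, and put

$$\eta=\eta(\kappa)=\pi\,\frac{\mathsf K(\kappa^{-1/2})}{\mathsf K(\sqrt{1-1/\kappa})}.$$

This function is decreasing. It tends to infinity as $\kappa\downarrow1$, and $\eta\sim\pi^2/\log(16\kappa)$ as $\kappa\to\infty$.

**Theorem 3.4.** *For every $k\ge1$ and $\kappa>1$,*

$$\frac\pi4\cdot\frac{(k+1)\sinh\eta}{\sinh((k+1)\eta)}\ \le\ \varepsilon_k(\kappa)\ \le\ 16e\cdot\frac{(k+1)\sinh\eta}{\sinh((k+1)\eta)}.$$

Thus every $\kappa>1$ permits arbitrarily many reversals, and $\mathcal N(\kappa,\epsilon)\sim\eta^{-1}\log(1/\epsilon)$ as $\epsilon\downarrow0$. For a fixed margin, the constants above affect the leading term of $\mathcal N$. The next theorem removes that gap.

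**Theorem 3.5.** *Define*

$$\Theta(h)=\frac{\prod_{d\ge1}\tanh^4(dh/2)}{\sum_{d\in\mathbb Z}\operatorname{sech}^2(dh/2)},$$

*an increasing bijection from $(0,\infty)$ to $(0,1)$. If $k\to\infty$ and $(\log\kappa)/k\to h\in(0,\infty)$, then $\varepsilon_k(\kappa)\to\Theta(h)$. Consequently, for every $\epsilon\in(0,1)$,*

$$\lim_{\kappa\to\infty}\frac{\mathcal N(\kappa,\epsilon)}{\log\kappa}=\frac1{\Theta^{-1}(\epsilon)}.$$

Alternation is the hardest pattern to produce.

**Corollary 3.6.** *If $0\le\epsilon<\varepsilon_k(\kappa)$, there are $k+1$ sample ratios and one target covariance sequence on which all $2^{k+1}$ patterns of positive and negative transfer occur with margin $\epsilon$. The instances have the form in Lemma 3.2(b).*

**Corollary 3.7.** *The following hold under either kind of tuning.*

*(a) A win by a factor of at least $\kappa^2$ at one sample ratio is never reversed at another. No smaller factor suffices.*

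*(b) If $\mu+\nu$ is supported on $m$ points, there are at most $m-1$ reversals.*

*(c) If the winners' effective penalties lie in $(t_-,t_+)$ with $t_->0$, then $k$ reversals have margin at most $\varepsilon_k(t_+/t_-)$, whatever the condition number.*

## 4 Numerical Illustration

The numbers in this section are evaluations of the formulas above.

Take $\Sigma_1=\operatorname{diag}(1,10,100,1000,1,\dots,1)$ and $\sigma_1=0$. Let $w_0=e_1+e_2+e_3+e_4$ and $w_1=e_1+e_3$, so that $\rho=1/2$. With anchor $w_0$ and both methods optimally tuned, (2) gives:

| $n_1/p$ | $1/1001$ | $1/101$ | $1/11$ | $1/2$ |
|---|---|---|---|---|
| $R^{TL}/R^S$ | 3.11 | 0.64 | 1.57 | 0.32 |

By Theorem 3.5, such geometric spacing is asymptotically optimal. For wins by a factor of two, each reversal costs a factor $\exp\Theta^{-1}(1/3)\approx13.3$ in condition number. For wins by a factor of $1.1$, the cost is about $4.8$.

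## 5 Conclusion

The independence of the transfer decision from the target sample size is the endpoint $\kappa=1$ of a sharp tradeoff between conditioning, margin and the number of reversals.

### 5.1 Practical Implications

Within this model, a pilot comparison is conclusive when one risk is $\kappa^2$ times the other. Smaller advantages can be reversed, and tuning the target penalty does not improve the worst case. By Corollary 3.6, knowing the winner at $k$ sample sizes need not identify the winner at one more.

### 5.2 Scope and Future Directions

The results are worst-case statements about linear ridge regression. The upper bounds concern the limiting risk (2), and we have not proved that they hold exactly at finite $p$. The constants in Theorem 3.4 are not claimed to be optimal. Gradient-based fine-tuning has a different spectral kernel, to which Borchardt's identity does not apply.

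## A Detailed Proofs

### A.1 Finite Sample Reversals

**Theorem 3.1** (arbitrary patterns for almost every covariance).

*Proof.* Fix the sample sizes $m_1,\dots,m_{p-1}$. We first show that $I,\Gamma_{m_1},\dots,\Gamma_{m_{p-1}}$ are generically linearly independent.

For $\Sigma_1=\operatorname{diag}(s)$, consider the determinant formed from their diagonals. It is real analytic on $(0,\infty)^p$, because $T$ is a bounded function of $X_1$, whose law is an exponential family in the parameters $1/s_j$. It suffices to find one nonzero value.

Take $\Sigma_1=\delta\lambda_1D$, where $D$ is diagonal with distinct positive entries. Let $W_n$ be a sum of $n$ independent outer products of $N(0,D)$ vectors. The finite resolvent expansion gives, for fixed $n$ and $l$,

$$\frac{\Gamma_n}{\delta\lambda_1}=\sum_{r=0}^l(-\delta)^r\sum_{a+b=r}\mathbb E[W_n^aDW_n^b]+O(\delta^{l+1}).$$

The inner sum is a polynomial in $n$ of degree $r$. Its leading coefficient, contributed by distinct sample indices, is $(r+1)D^{r+1}$. The divided difference at $m_1,\dots,m_{l+1}$ is therefore

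$$(-\delta)^l(l+1)D^{l+1}+O(\delta^{l+1}).$$

Since $I,D,\dots,D^{p-1}$ are independent, the determinant is nonzero for small $\delta$.

There are countably many lists, so independence holds for all of them for almost every $\Sigma_1$. Almost every $\Sigma_1$ also has no eigenvector orthogonal to $w_0$. Then $w_0,\Gamma_{m_1}w_0,\dots,\Gamma_{m_{p-1}}w_0$ is a basis. Hence $w_1$ can be chosen to prescribe $\rho$ and all the numbers $z_i=\langle\Gamma_{m_i}w_0,w_1\rangle$.

By isotropy, $\mathbb E\hat\beta_0(\lambda_0)=x(\lambda_0)w_0$, where

$$x(\lambda_0)=p^{-1}\mathbb E\operatorname{Tr}\big[X_0^\top X_0(X_0^\top X_0+\lambda_0I)^{-1}\big]$$

decreases strictly from $n_0/p$ to $0$. Put $E_i(\lambda_0)=\mathbb E\|\hat\beta_0(\lambda_0)\|^2_{\Gamma_{m_i}}$. It is continuous on $[0,\infty]$ by dominated convergence, since $\|\hat\beta_0(\lambda_0)\|\le\|\hat\beta_0(0)\|$ and $n_0\le p-2$. By (1), the benefit at $m_i$ is

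$$\Delta_i(\lambda_0)=2x(\lambda_0)z_i-E_i(\lambda_0).$$

Solving for $z_i$ proves (a).

For (b), a sufficiently large $z_i$ gives $\Delta_i(0)>2x(\bar\lambda)z_i\ge\Delta_i(\lambda_0)$ for all $\lambda_0\ge\bar\lambda$. On the other hand, suppose $0<2z_i<x(\bar\lambda)\|w_0\|_{\Gamma_{m_i}}^2$. Jensen's inequality gives $E_i\ge x^2\|w_0\|_{\Gamma_{m_i}}^2$, so $\Delta_i(\lambda_0)<0=\Delta_i(\infty)$ for all $\lambda_0\le\bar\lambda$. Choose each $z_i$ accordingly. ∎

### A.2 Deterministic Equivalents and Sharp Asymptotics

**Lemma 3.2** (reduction and realization).

*Proof of (a).* Under a shared schedule, the equation for $t$ in (2) shows that $t$ decreases with $\alpha$. At a common $t$, the two risks have the same denominator and the same nonnegative noise term. Deleting that term can only increase the ratio of loser to winner.

Under optimal tuning, each anchor minimizes

$$R_\mu+\sigma_1^2=\alpha\,\frac{t^2S_\mu(t)+\sigma_1^2}{\alpha-\mathrm{df}_2(t)}\quad\text{over }\{t>0:\mathrm{df}_1(t)\le\alpha\}.$$

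We check that the minimum is attained. As $t\to\infty$, we have $\mathrm{df}_2=O(t^{-2})$ and

$$t^2S_\mu=\int s\,d\mu-\frac2t\int s^2d\mu+O(t^{-2}),$$

so the objective approaches its limit from below. At the other end there are three cases.

- If $\alpha<1$, the feasible set is closed and bounded away from zero.
- If $\alpha\ge1$ and $\sigma_1>0$, the objective decreases near zero, because $(t^2S_\mu)'=O(t)$ and $\mathrm{df}_2'(0)<0$.
- If $\alpha\ge1$ and $\sigma_1=0$, both optimal risks vanish, which the hypothesis excludes.

Let $t_i$ be a minimizer for the winner. Forcing the loser to use $t_i$ cannot lower its risk, so the ratio inequality follows as before.

Next put $g(t)=t^2\min(S_\mu,S_\nu)(t)+\sigma_1^2>0$. Then $t_i$ minimizes $g(t)/(\alpha_i-\mathrm{df}_2(t))$ over the feasible set. Suppose $t_i<t_{i+1}$. Both points are then feasible at both sample ratios. Multiplying the two optimality inequalities and cancelling $g(t_i)g(t_{i+1})$ gives

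$$(\alpha_{i+1}-\alpha_i)\big(\mathrm{df}_2(t_i)-\mathrm{df}_2(t_{i+1})\big)\le0.$$

This is impossible, because $\mathrm{df}_2$ is strictly decreasing.

*Proof of (b).* Let $\mu_j,\nu_j$ be the masses at $s_j$. Take $\sigma_1=0$ and

$$w_1=\sum_j\sqrt{\mu_j}\,e_j,\qquad w_0=\sum_j(\sqrt{\mu_j}+\sqrt{\nu_j})\,e_j.$$

Then $0<\rho<1$, and the anchors $0$ and $w_0$ have error measures $\mu$ and $\nu$.

Choose $\Sigma_0=I$, $n_0/p\to1-\delta$ and $\sigma_0=\delta$. The source-optimal risk is at most the ridgeless risk,

$$(1-n_0/p)\|w_0\|^2+\frac{\sigma_0^2n_0}{p-n_0-1}=O(\delta).$$

By Cauchy–Schwarz, the error measure of $\hat\beta_0$ is within $O(\sqrt\delta)$ of $\nu$ in total variation. Pass to a convergent subsequence. For fixed $t$, the kernel $s/(s+t)^2$ varies by a factor at most $\kappa$ on $[1,\kappa]$. So $S_\nu$ changes by a factor $1+O(\sqrt\delta)$, uniformly in $t$.

Here $H=\delta_1$. For $\alpha<1$, the feasible set is $t\ge1/\alpha-1$, and (2) becomes

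$$R_\mu=\frac{t^2}{(1+t)^2-1/\alpha}\int s\Big(\frac{1+t}{s+t}\Big)^2d\mu(s).$$

The derivative of the first factor has the sign of $1+t-1/\alpha$. The integral is nondecreasing in $t$ because $s\ge1$. Thus the ridgeless endpoint $t=1/\alpha-1$ is optimal for every error measure, and the claim follows as $\delta\downarrow0$. ∎

**Lemma 3.3** (the determinant inequality).

*Proof.* The vector with entries $(-1)^i(S_\mu-S_\nu)(t_i)-\epsilon(S_\mu+S_\nu)(t_i)$ is strictly positive. It lies in the convex cone generated by

$$\Big(\frac{\pm(-1)^i-\epsilon}{(s+t_i)^2}\Big)_{i\le N},\qquad s\in\operatorname{supp}(\mu+\nu).$$

By Carathéodory's theorem for cones, at most $N$ generators suffice. Attach the sign $\pm$ to each coefficient and merge coefficients at the same $s$. Cancellation only strengthens the inequalities. If fewer than $N$ nodes remain, add nodes with coefficient zero. This gives (3).

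We use the identities of Cauchy and Borchardt:

$$\det C=\frac{\prod_{i<j}(t_j-t_i)(s_j-s_i)}{\prod_{i,j}(t_i+s_j)},\qquad \det A=\det C\cdot\operatorname{per}C.$$

Let $C^{(ij)}$ omit row $i$ and column $j$, and define

$$u_i=\frac{\prod_l(t_i+s_l)}{\prod_{l\ne i}|t_i-t_l|},\qquad v_j=\frac{\prod_l(t_l+s_j)}{\prod_{l\ne j}|s_j-s_l|},\qquad P_{ij}=\frac{C_{ij}\operatorname{per}C^{(ij)}}{\operatorname{per}C}.$$

Row and column expansions of the permanent show that $P$ is doubly stochastic. Cauchy's identity gives $\det C^{(ij)}/\det C=u_iv_jC_{ij}$ and $\prod_iu_iv_i=(\det C)^{-2}$. Borchardt's identity, applied to $A$ and its minors, then yields

$$(A^{-1})_{ji}=(-1)^{i+j}u_iv_jP_{ij}.\tag{5}$$

By (3) and the weighted AM–GM inequality,

$$(-1)^jc_j=v_j\sum_iP_{ij}u_i(-1)^i(Ac)_i>\epsilon v_j\sum_iP_{ij}u_if_i\ge\epsilon v_j\prod_i(u_if_i)^{P_{ij}}.$$

In particular $(-1)^jc_j>0$, so no nodes were added. Multiplying over $j$ gives $\prod_j|c_j|\ge\epsilon^N(\det C)^{-2}\prod_if_i$, which is (4). ∎

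**Theorem 3.4** (the margin for all $k$ and $\kappa$).

*Proof.* Put $N=k+1$, $x=e^{-2\eta}$ and

$$\ell=\frac{N\sinh\eta}{\sinh N\eta}=\frac{Nx^{(N-1)/2}(1-x)}{1-x^N}.$$

*Upper bound.* Apply Lemma 3.3 and set $G_{ij}=\sqrt{|c_j|/f_i}\,C_{ij}$. Its rows are unit vectors, so its singular values $\varsigma_1\ge\dots\ge\varsigma_N$ satisfy

$$\sum_j\varsigma_j^2=N,\qquad \epsilon^N\le\prod_j\varsigma_j^2.$$

Corollary 4.2 of Beckermann and Townsend (2017) concerns matrices with entries $a_ib_j/(x_i-y_j)$ whose two sets of nodes lie in disjoint real intervals of cross-ratio $\gamma$. It states that $\varsigma_{m+l}\le4e^{-l\eta(\gamma)}\varsigma_m$. Our intervals $[-t_N,0]$ and $[1,\kappa]$ have cross-ratio $\kappa(1+t_N)/(\kappa+t_N)<\kappa$. Hence $\varsigma_{m+l}^2\le16x^l\varsigma_m^2$.

Let $m=\lfloor1/(1-x)\rfloor$. If $m>N$, then $x\ge1-1/N$ and $\ell\ge x^{(N-1)/2}\ge e^{-1/2}$, so the bound is trivial.

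Otherwise, use $\prod_{j\le m}\varsigma_j^2\le(N/m)^m$ and $\varsigma_m^2\le N/m$ to obtain

$$\epsilon\le\frac{16N}m\,x^{(N-m)(N-m+1)/(2N)}\le\frac{16Nx^{(N-1)/2}}{mx^{m-1}}.$$

The function $my^{m-1}(1-y)$ decreases on $[1-\frac1m,\,1-\frac1{m+1}]$, an interval containing $x$. Its value at $x$ is therefore at least $(\frac m{m+1})^m\ge1/e$. Thus $\epsilon\le16eNx^{(N-1)/2}(1-x)\le16e\,\ell$.

*Lower bound.* Use Jacobi elliptic functions of modulus $\sqrt{1-1/\kappa}$, with real quarter-period $K$. Set

$$s(u)=\operatorname{dn}^{-2}(Ku/\pi),\qquad t(v)=-s(v+\mathrm i\eta)=\operatorname{sc}^2(Kv/\pi).$$

These map $(0,\pi)$ increasingly onto $(1,\kappa)$ and $(0,\infty)$. The function $s$ is even and elliptic of order two, with periods $2\pi$ and $2\mathrm i\eta$. It is therefore a Möbius transform of the Weierstrass function $\wp$ of that lattice.

The left side of the classical identity

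$$\frac{\wp'(u)\wp'(z)}{(\wp(u)-\wp(z))^2}=\wp(u-z)-\wp(u+z)$$

is unchanged by Möbius transformations of $\wp$. We also have the Fourier series

$$\wp(y+\mathrm i\eta)=\text{const}-\sum_{j\ge1}a_j\cos jy,\qquad a_j=\frac j{\sinh j\eta}.$$

Taking $z=v+\mathrm i\eta$ gives

$$\frac{s'(u)t'(v)}{(s(u)+t(v))^2}=2\sum_{j\ge1}a_j\sin ju\,\sin jv.$$

Let $\mu,\nu$ be the images under $s$ of the measures $(1\pm\sin Nu)\,s'(u)\,du/s(u)$ on $(0,\pi)$. Integration gives

$$t'(v)(S_\mu-S_\nu)(t(v))=2\pi a_N\sin Nv,$$

$$t'(v)(S_\mu+S_\nu)(t(v))=8\sum_{j\text{ odd}}a_j\frac{\sin jv}j.$$

The sum of the first $m$ terms of $\sum_{j\text{ odd}}\sin(jv)/j$ equals $\int_0^v\frac{\sin2my}{2\sin y}\,dy$. It is symmetric about $\pi/2$, and on $[0,\pi/2]$ the humps of the integrand alternate in sign and shrink. Its maximum is thus

$$\int_0^{\pi/(2m)}\frac{\sin my}{\sin y}\cos my\,dy\le\int_0^{\pi/(2m)}m\cos my\,dy=1.$$

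Since $a_j$ decreases to zero, summation by parts gives $t'(v)(S_\mu+S_\nu)(t(v))\le8a_1$. At the $N$ points $v_i=(i-\frac12)\pi/N$, the difference alternates in sign with relative size at least $2\pi a_N/(8a_1)=\pi\ell/4$. ∎

**Theorem 3.5** (the exact limit).

*Proof.* The numerator of $\Theta$ increases continuously from $0$ to $1$, and its denominator decreases continuously from $\infty$ to $1$. So $\Theta$ is an increasing bijection onto $(0,1)$.

*Lower bound.* Put $L=\lfloor\sqrt k\rfloor$ and $h_k=\log\kappa/(k+2L)$, so that $h_k\to h$. For $0\le j\le k+2L$, place a unit mass at $s_j=e^{jh_k}$. Assign the even indices to $\mu$ and the odd indices to $\nu$. We have

$$\frac{4s_is_j}{(s_i+s_j)^2}=\operatorname{sech}^2\frac{(i-j)h_k}2.$$

Uniformly over the $k+1$ indices $L\le i\le L+k$, it follows that

$$(-1)^i\frac{S_\mu-S_\nu}{S_\mu+S_\nu}(s_i)\longrightarrow\frac{\sum_{d\in\mathbb Z}(-1)^d\operatorname{sech}^2(dh/2)}{\sum_{d\in\mathbb Z}\operatorname{sech}^2(dh/2)}.$$

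With $q=e^{-h}$, Jacobi's four-square identity and Gauss's product formula identify the numerator as

$$1+8\sum_{d\ge1}\frac{(-q)^d}{(1+q^d)^2}=\Big(\sum_{n\in\mathbb Z}(-1)^nq^{n^2}\Big)^4=\prod_{d\ge1}\Big(\frac{1-q^d}{1+q^d}\Big)^4.$$

The limit is therefore $\Theta(h)$.

*Upper bound.* Suppose that, along a subsequence, some measures alternate at $k+1$ points with a fixed margin $\epsilon>0$. We show that $\epsilon\le\Theta(h)$.

*Step 1: discard points outside $[1,\kappa]$.* The quantity $-(\log S_\mu)'(t)$ is a weighted average of $2/(s+t)$. Hence

$$\Big|\frac d{dt}\log\frac{S_\mu}{S_\nu}\Big|\le\frac2{1+t}-\frac2{\kappa+t}.\tag{6}$$

The right side integrates to at most $2\log2$ on each of $(0,1)$ and $(\kappa,\infty)$. Each reversal changes the log-ratio by more than $2\log\frac{1+\epsilon}{1-\epsilon}$. So $N=k+O_\epsilon(1)$ consecutive points lie in $[1,\kappa]$. Apply Lemma 3.3 to these, exchanging $\mu$ and $\nu$ if necessary.

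*Step 2: eliminate the weights.* Let $Q$ be any symmetric doubly stochastic matrix. Weighted AM–GM gives

$$f_i\ge\prod_{j:\,Q_{ij}>0}\big(C_{ij}^2|c_j|/Q_{ij}\big)^{Q_{ij}}.$$

Substituting in (4) cancels $c$ and leaves

$$N\log\epsilon\le2\log\det C-2\sum_{i,j}Q_{ij}\log C_{ij}+\sum_{i,j}Q_{ij}\log Q_{ij}.$$

For $i<j$, set $r_{ij}=C_{ij}C_{ji}/(C_{ii}C_{jj})\in(0,1)$. Cauchy's identity reads $\det C=\prod_iC_{ii}\prod_{i<j}(1-r_{ij})$. Therefore

$$N\log\epsilon\le2\sum_{i<j}\big[\log(1-r_{ij})-Q_{ij}\log r_{ij}\big]+\sum_{i,j}Q_{ij}\log Q_{ij}.\tag{7}$$

*Step 3: pass to one sequence of nodes.* The numbers $z_i=\frac12\log(s_it_i)$ increase and lie in $[0,\log\kappa]$. Using $s+t\ge2\sqrt{st}$ and the concavity of $\log\sinh$,

$$\frac1{r_{ij}}-1=\frac{(t_j-t_i)(s_j-s_i)}{(t_i+s_i)(t_j+s_j)}\le\sinh\Big(\tfrac12\log\frac{t_j}{t_i}\Big)\sinh\Big(\tfrac12\log\frac{s_j}{s_i}\Big)\le\sinh^2\frac{z_j-z_i}2.$$

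Thus $r_{ij}\ge\operatorname{sech}^2((z_j-z_i)/2)$. Each bracket in (7) decreases in $r_{ij}$, so

$$N\log\epsilon\le\sum_{i<j}g_{Q_{ij}}(z_j-z_i)+\sum_{i,j}Q_{ij}\log Q_{ij},\tag{8}$$

where

$$g_a(y)=4\log\sinh(y/2)-4(1-a)\log\cosh(y/2).$$

For $0\le a\le1$, this function is increasing and concave on $(0,\infty)$. Also $g_0\le0$.

*Step 4: compare with equal spacing.* Fix an integer $L\ge1$ and put

$$Z_L=\sum_{|d|\le L}\operatorname{sech}^2(dh/2),\qquad q_d=\operatorname{sech}^2(dh/2)/Z_L.$$

Take $Q_{ij}=q_{i-j}$ for $1\le|i-j|\le L$ and $Q_{ij}=0$ for $|i-j|>L$. Fill the diagonal so that the rows sum to one. All but at most $2L$ diagonal entries equal $q_0$, so the last term of (8) is $N\sum_{|d|\le L}q_d\log q_d+O_L(1)$.

Drop the nonpositive terms with $j-i>L$. For $1\le d\le L$, telescoping gives $\sum_i(z_{i+d}-z_i)\le d\log\kappa$. By Jensen's inequality and monotonicity,

$$\sum_ig_{q_d}(z_{i+d}-z_i)\le(N-d)\,g_{q_d}\Big(\frac{d\log\kappa}{N-d}\Big).$$

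Divide (8) by $N$ and let $k\to\infty$. This gives

$$\log\epsilon\le\sum_{d=1}^Lg_{q_d}(dh)+\sum_{|d|\le L}q_d\log q_d=4\sum_{d=1}^L\log\tanh\frac{dh}2-\log Z_L.$$

Letting $L\to\infty$ proves $\epsilon\le\Theta(h)$.

Finally, $\varepsilon_k(\kappa)$ is nonincreasing in $k$. Apply the limit with $k=\lfloor\log\kappa/h'\rfloor$ for $h'$ on either side of $\Theta^{-1}(\epsilon)$ to obtain the statement about $\mathcal N$. ∎

**Corollary 3.6** (all patterns occur).

*Proof.* Take $A$ and $c$ from Lemma 3.3 with $N=k+1$, and put $y=|Ac|$. By (3) and (5), $y>\epsilon A|c|$ and $|A^{-1}|y=|c|$. Given signs $\zeta_i$, set $c'=A^{-1}(\zeta_iy_i)_i$. Then $|c'|\le|c|$.

Let $\mu',\nu'$ have masses $(|c_j|\pm c_j')/(2s_j)$ at $s_j$. Then

$$(S_{\mu'}-S_{\nu'})(t_i)=\zeta_iy_i,\qquad (S_{\mu'}+S_{\nu'})(t_i)=(A|c|)_i.$$

Both measures are nonzero, because $c$ has both signs and so $y<A|c|$. Apply Lemma 3.2(b). The nodes $s_j$ and $t_i$ do not depend on the signs. ∎

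**Corollary 3.7** (what survives anisotropy).

*Proof.* (a) By (6), $\log(S_\mu/S_\nu)$ varies by at most $2\log\kappa$ on $(0,\infty)$. By Lemma 3.2(a), a win by a factor $\kappa^2$ and a strict win in the other direction would require more. For sharpness, take $\mu=\delta_1$ and $\nu=a\delta_\kappa$. The ratio $S_\mu/S_\nu$ sweeps the interval $(1/(a\kappa),\kappa/a)$. Choose $a$ slightly above $1/\kappa$ and apply Lemma 3.2(b).

(b) Lemmas 3.2(a) and 3.3 with $\epsilon=0$ show that $k$ reversals require $k+1$ support points.

(c) Put

$$\tilde s=\frac{s+t_+}{s+t_-}\in[1,t_+/t_-],\qquad \tilde t=\frac{t_+-t}{t-t_-}\in(0,\infty).$$

Then

$$\tilde s+\tilde t=\frac{(t_+-t_-)(s+t)}{(s+t_-)(t-t_-)}.$$

The factors depending only on $s$ can be absorbed into the measures, and those depending only on $t$ cancel from $S_\mu/S_\nu$. Since $t\mapsto\tilde t$ is monotone, we obtain measures on $[1,t_+/t_-]$ that alternate with the same margin. ∎
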